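# Pruning Gaussian Kernel Expansions in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of shortening a sum of $T$ Gaussian kernel functions on $\mathbb R^n$. We give a randomized algorithm which returns a sum of $N=(2k/\varepsilon)^{O(\log(2k/\varepsilon))}$ terms. With probability $9/10$, its error in the RKHS norm exceeds that of the best $k$-term sum by at most $\varepsilon$ times the norm of the input. The competing sum may have arbitrary centers and coefficients, and $N$ depends on neither $n$ nor $T$. The algorithm takes $\mathrm{poly}(n,T,N)$ steps, assuming exact real arithmetic and exact univariate sampling. More generally, given samples from any distribution of bounded-norm expansions with varying bandwidths, it finds $N$ centers which compete in mean square with the best $k$ common centers. The guarantee therefore extends to every scale mixture of Gaussians, such as the Laplace and Matérn kernels, provided each center may carry its own radial profile. Finally, we show that methods which keep a subset of the original centers, such as the Lasso, can need a constant fraction of them when two new centers suffice.

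## 1 Introduction

A kernel model is stored as a sum $\alpha=\sum_{t=1}^T a_tK(w_t,\cdot)$. The number of terms determines its memory footprint, its prediction time and how easily it can be inspected. This number grows with the data or with the training time, so one would like to prune the sum after learning.

The question is central to the RKHS weightings of Dubé and Marchand (2023). Their predictor is $\Lambda\alpha(x)=\mathbb E_{w\sim p}[\alpha(w)\phi(w,x)]$, where $\alpha$ is a kernel expansion over the parameters of a base predictor $\phi$. They show that a small change of $\alpha$ in the RKHS norm has a small effect on the risk, and they prune $\alpha$ with the Lasso. They regard sparsity as a main attraction of the model. Their bounds, however, concern only the error of the pruned model. They do not say how many terms survive, or whether a much shorter sum was available.

The difficulty is cancellation. Nearby Gaussians are almost linearly dependent, so a short sum of norm one can have arbitrarily large coefficients. Guarantees based on incoherence or on the $\ell_1$ norm of the coefficients then say nothing, and grids are exponentially large in the dimension.

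In this paper, we show that the best $k$-term approximation can nevertheless be matched, up to an additive error $\varepsilon\|\alpha\|$, with a number of terms that is quasi-polynomial in $k/\varepsilon$ and independent of everything else. In an exact-arithmetic model, the time is polynomial in that number and in the input size. The same bound holds when one set of centers must serve, on average, arbitrarily many outputs and bandwidths. This covers multiclass models. It also covers scale mixtures of Gaussians, although for those we only bound the number of centers, each carrying its own radial profile.

The proof rests on a structural fact. If a function correlates with a $k$-term sum, then it correlates with a $k^2$-term sum that is close to one modulated Gaussian times a polynomial of logarithmic degree. The location of that Gaussian can be sampled in polynomial time.

Sections 2 and 3 give the background and previous work. Section 4 states the results, and Section 5 proves the structural fact. The algorithms are in Section 6 and their analysis is in Section 7. Section 8 discusses limitations.

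## 2 Basic notions

### 2.1 Kernel expansions

Let $K_\gamma(w,u)=\exp(-|w-u|^2/2\gamma^2)$ on $\mathbb R^n$, with RKHS $H_\gamma$. For a finite set $Z\subset\mathbb R^n$, let $P_Z$ be the orthogonal projection onto the span of the kernel functions centered in $Z$. The best $k$-term error is
$$\mathrm{OPT}_k(\alpha):=\inf_{|Z|\le k}\|\alpha-P_Z\alpha\|.$$
The letter $C$ denotes a universal constant whose value may change between occurrences. Inner products are antilinear in the first argument, and $\langle X\rangle_u:=\langle u,Xu\rangle$.

### 2.2 Fock space

We use the standard feature space of the Gaussian kernel (see Parthasarathy, 1992). Let $\mathcal F=\bigoplus_{j\ge0}\mathrm{Sym}^j(\mathbb C^n)$, and let $Q_j$ project onto the $j$-th summand. For $z\in\mathbb C^n$, put
$$\mathrm{Exp}(z):=\bigoplus_j z^{\otimes j}/\sqrt{j!},\qquad e_z:=e^{-|z|^2/2}\,\mathrm{Exp}(z).$$
The map $K_\gamma(w,\cdot)\mapsto e_{w/\gamma}$ embeds $H_\gamma$ isometrically in $\mathcal F$. Real centers have a real Gram matrix, so $P_Z\alpha$ is unchanged if complex coefficients are allowed. A *$k$-term vector* is a linear combination of at most $k$ vectors $e_z$, and a *finite vector* is a $k$-term vector for some $k$. We recall four facts.

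- The space $\mathcal F\otimes\mathcal F$ is the Fock space of $\mathbb C^{2n}$, with $e_y\otimes e_z=e_{(y,z)}$. Also, $\pi^{-n}\int e_ze_z^*\,dz=I$.
- A linear map $L$ induces $\Gamma(L)=\bigoplus_jL^{\otimes j}$. This construction preserves products, adjoints and the order between positive semidefinite maps.
- There are unitary operators $W_x$ with $W_xe_z=e_{x+z}$ up to a phase. There are operators $a_1,\dots,a_n$ with $a_le_z=z_le_z$ and $a_la_{l'}^*-a_{l'}^*a_l=\mathbb 1[l=l']I$.
- The operator $N_x:=\sum_l(a_l-x_l)^*(a_l-x_l)$ equals $\sum_j j\,W_xQ_jW_x^*$. It measures polynomial degree around the center $x$.

Unbounded operators will only be evaluated on finite vectors, where all the expressions below are finite.

### 2.3 Splitting and doubling

The *splitting* isometry $U:\mathcal F\to\mathcal F\otimes\mathcal F$ is $\Gamma$ applied to $z\mapsto(z,z)/\sqrt2$, so that
$$Ue_z=e_{z/\sqrt2}\otimes e_{z/\sqrt2}.$$
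Call the two factors $A$ and $B$. The two partial traces of $(Ug)(Ug)^*$ coincide, and we denote them $\varrho_g$. If $g$ has $k$ terms, then $\varrho_g$ has rank at most $k$.

To compare two copies of a vector, we use
$$M:=\tfrac12\sum_l(a_l\otimes I-I\otimes a_l)^*(a_l\otimes I-I\otimes a_l).$$
If $P_\pm$ projects $\mathbb C^{2n}$ onto $\{(z,\pm z)\}$, then $t^M=\Gamma(P_++tP_-)$. Thus $(-1)^M$ swaps the copies, and $\Pi:=0^M$ is a projection. On $Ug\otimes Ug$, we write $M_A$ for $M$ acting on the two $A$ factors, and similarly $M_B$, $\Pi_A$ and $\Pi_B$. The *mean* of a finite unit vector $u$ is $m(u):=(\langle a_l\rangle_u)_{l\le n}$.

The following lemma is proved in the appendix.

**Lemma 1.** *Let $g$ be a finite vector, $x,y\in\mathbb C^n$, $x'=x/\sqrt2$ and $s,t\in\mathbb R$.*

*(a) $U^*(s^{N_{x'}}\otimes t^{N_{x'}})U=(\frac{s+t}2)^{N_x}$ and $(s^{N_{x'}}\otimes s^{N_{x'}})U=Us^{N_x}$.*

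*(b) $\langle s^{M_A}t^{M_B}\rangle_{Ug\otimes Ug}=\langle(\frac{s+t}2)^M\rangle_{g\otimes g}$. In particular, $\langle\Pi\rangle_{g\otimes g}=\operatorname{tr}\varrho_g^2$.*

*(c) $\Pi=(2/\pi)^n\int(e_\zeta e_\zeta^*)^{\otimes2}\,d\zeta$.*

*(d) $2^{-N_x}\otimes(5/4)^{N_x}\preceq2^M$.*

*(e) $\langle(9/8)^{N_y}\rangle_g\le2e^{|x-y|^2}\langle(5/4)^{N_x}\rangle_g$.*

*(f) If $\|g\|=1$, then $\langle N_x\rangle_g=\langle M\rangle_{g\otimes g}+|x-m(g)|^2$.*

## 3 Previous work

Minimizing $\|\alpha-\beta\|$ over short sums $\beta$ with free centers is the reduced set problem of Burges (1996) and Schölkopf et al. (1999), who solve it by local optimization. Maurey's sampling argument gives error $\|a\|_1/\sqrt N$ with $N$ terms, and coreset bounds (Phillips and Tai, 2020) also scale with $\|a\|_1$. Cotter et al. (2013) sparsify support vector machines in terms of the RKHS norm, but they preserve classification performance rather than the function. Beylkin et al. (2019) reduce Gaussian mixtures by selecting numerically independent terms. None of these results compares the output with the best $k$-term sum. For general dictionaries, even weak comparisons of that kind are computationally hard (Foster et al., 2015).

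The closest guarantees concern other models. Chen et al. (2016) approximate sums of $k$ exponentials without a frequency gap, in one dimension. Song et al. (2019) compete with rank $k$ for tensors of order $q$, using rank $O((k/\varepsilon)^{q-1})$. Diakonikolas and Kane (2020) learn positive Gaussian mixtures from samples in quasi-polynomial time. Bakshi et al. (2025) find a nearly closest product state to an $n$-qubit state in time $n^{\mathrm{poly}(1/\varepsilon)}$, an analogue of our case $k=1$. Arunachalam and Dutt (2026) boost such learners to superpositions with bounded coefficients.

Several of our tools are borrowed. The low rank of $Ug$ is familiar from Hankel forms on Fock space (Janson et al., 1987) and from quantum optics (Vogel and Sperling, 2014). The identity $\langle\Pi\rangle_{g\otimes g}=\operatorname{tr}\varrho_g^2$ is the bosonic form of the product test of Harrow and Montanaro (2013); see also Soleimanifar and Wright (2022). Measuring one part of a state to simplify the rest is used by Brandão and Harrow (2013). Lemma 6 adapts the departure from normality of Henrici (1962), and Theorem 9 uses the truncation argument of De Lathauwer et al. (2000). The outer loop is orthogonal matching pursuit (Pati et al., 1993).

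## 4 Pruning with free centers

### 4.1 Assumptions

**Assumption 1 (A1).** Real arithmetic, elementary functions and uniform random draws are exact and take one step. Two further operations are exact and take time polynomial in the size of their input. The first is diagonalizing a Hermitian matrix. The second is drawing from a density on $\mathbb R$ given as a linear combination of functions $e^{-2t^2+ct}$, $c\in\mathbb C$. The distribution function of such a density is a combination of error functions.

**Assumption 2 (A2).** We can draw independent pairs $(\gamma,\alpha)$ from a distribution $\mathcal P$, where $\gamma>0$ and $\alpha\in H_\gamma$ has at most $T$ terms and norm at most one.

Under A2, define $\mathrm{err}(Z):=(\mathbb E\|\alpha-P_Z\alpha\|_{H_\gamma}^2)^{1/2}$.

### 4.2 Main results

Throughout this section, $k\ge1$, $0<\varepsilon\le1$ and
$$N:=(2k/\varepsilon)^{C\log(2k/\varepsilon)}.$$

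**Theorem 2.** *Assume A1. Given $\alpha\in H_\gamma$ with $T$ terms, a randomized algorithm takes $\mathrm{poly}(n,T,N)$ steps and returns $\beta\in H_\gamma$ with at most $N$ terms and $\|\beta\|\le\|\alpha\|$. With probability at least $9/10$,*
$$\|\alpha-\beta\|\le\mathrm{OPT}_k(\alpha)+\varepsilon\|\alpha\|,\qquad \sup_{w\in\mathbb R^n}|\alpha(w)-\beta(w)|\le\varepsilon\|\alpha\|.\tag{1}$$

The second inequality already holds for $k=1$. Every Gaussian kernel machine can thus be compressed, uniformly on all of $\mathbb R^n$, to a size that depends only on the error relative to its RKHS norm.

Theorem 2 follows from the next theorem by taking $\mathcal P$ to be the point mass at $(\gamma,\alpha/\|\alpha\|)$ and $\beta=P_Z\alpha$.

**Theorem 3.** *Assume A1 and A2. A randomized algorithm takes $\mathrm{poly}(n,T,N)$ steps and draws, and returns $Z\subset\mathbb R^n$ with $|Z|\le N$. With probability at least $9/10$,*
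$$\mathrm{err}(Z)\le\inf_{|Z^*|\le k}\mathrm{err}(Z^*)+\varepsilon,\qquad \sup_w\mathbb E|(\alpha-P_Z\alpha)(w)|^2\le\varepsilon^2.$$

There is no dependence on the number of bandwidths or on their range. For a multiclass model $(\alpha_c)_c$, draw $\alpha_c/\|\alpha_c\|$ with probability proportional to $\|\alpha_c\|^2$. The number of shared centers is then independent of the number of classes.

Now let $K=\int K_\gamma\,d\nu(\gamma)$ for a probability measure $\nu$ on $(0,\infty)$, and let $H$ be its RKHS. By Schoenberg (1938), these are exactly the continuous normalized radial kernels that vanish at infinity and are positive definite in every dimension. For $\alpha=\sum_{t\le T}a_tK(w_t,\cdot)$, put $\alpha_\gamma=\sum_ta_tK_\gamma(w_t,\cdot)$.

**Corollary 4.** *Assume A1, and that we can draw $\gamma$ from the distribution proportional to $\|\alpha_\gamma\|^2d\nu(\gamma)$. In $\mathrm{poly}(n,T,N)$ steps we can find a set $Z$ of at most $N$ centers such that, with probability at least $9/10$, a function*
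$$\beta(w)=\sum_{u\in Z}\varphi_u(|w-u|)$$
*satisfies (1) in $H$, with $2\varepsilon$ in place of $\varepsilon$. The profiles $\varphi_u$ are explicit univariate integrals, and $N$ does not depend on $\nu$.*

**Proof.** Suppose $\|\alpha\|_H=1$. The map $\alpha\mapsto(\alpha_\gamma)_\gamma$ is an isometry from $H$ into the direct integral of the spaces $H_\gamma$. Its adjoint $(g_\gamma)\mapsto\int g_\gamma\,d\nu$ is therefore a contraction.

Apply Theorem 3 to $(\gamma,\alpha_\gamma/\|\alpha_\gamma\|)$ with $\gamma\sim\|\alpha_\gamma\|^2d\nu$. The isometry gives $\inf\mathrm{err}(Z^*)\le\mathrm{OPT}_k(\alpha)$. Choose a compact interval $J\subset(0,\infty)$ of probability at least $1-\varepsilon^2$, and set $\beta=\int_JP_Z\alpha_\gamma\,d\nu$. The coefficients of $P_Z\alpha_\gamma$ are continuous on $J$, so $\beta$ has the stated form.

The part of the integral omitted outside $J$ has norm at most $\varepsilon$. Hence $\|\alpha-\beta\|_H\le\mathrm{err}(Z)+\varepsilon$. By the Cauchy–Schwarz inequality and the second bound of Theorem 3, also $|\alpha(w)-\beta(w)|\le2\varepsilon$ for all $w$. ∎

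## 5 Structure of short expansions

For a finite unit vector $u$, define its *spread* $\chi(u):=\langle2^M\rangle_{u\otimes u}\ge1$. A vector of small spread has low degree around its mean, with an exponential tail.

**Lemma 5.** *For every $x$, we have $\langle2^{-N_x}\rangle_u\langle(5/4)^{N_x}\rangle_u\le\chi(u)$. Moreover, $\langle(5/4)^{N_{m(u)}}\rangle_u\le\chi(u)^2$.*

**Proof.** The first claim is Lemma 1(d). By Lemma 1(f) and two uses of Jensen's inequality,
$$\langle2^{-N_{m(u)}}\rangle_u\ge2^{-\langle M\rangle_{u\otimes u}}\ge1/\chi(u).$$
The second claim follows. ∎

We obtain vectors of small spread by splitting and then fixing one half. For a finite vector $g$, let
$$g_\zeta:=(I\otimes e_\zeta^*)Ug.$$
Let $\mu_g$ be the image of the measure $(2/\pi)^n\|g_\zeta\|^4d\zeta$ under $\zeta\mapsto g_\zeta/\|g_\zeta\|$. By Lemma 1(c), every positive operator $X$ on the two $A$ factors satisfies
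$$\int\langle X\rangle_{u\otimes u}\,d\mu_g(u)=\langle X\otimes\Pi_B\rangle_{Ug\otimes Ug}.\tag{2}$$
Take $X=2^M$ and use Lemma 1(b) with $(s,t)=(2,0)$. This gives the identity behind all our dimension-free bounds:
$$\int\chi\,d\mu_g=\|g\|^4.\tag{3}$$
In particular, $\mu_g$ has mass at most one when $\|g\|\le1$.

The next lemma limits how far cancellation can move a short sum from its centers.

**Lemma 6.** *Let $h\ne0$ be a combination of $e_{x_1},\dots,e_{x_r}$. Then for every $x$,*
$$\min_l|x_l-x|\le2r\left(r+\langle N_x\rangle_h^{1/2}/\|h\|\right).$$

**Proof.** We may assume that the points $x,x_1,\dots,x_r$ are distinct. Let $\xi$ be a uniform unit vector in the complex span of the $x_l-x$. For a fixed unit vector $v$ in this span, $\Pr(|\langle\xi,v\rangle|^2\le t)\le rt$. By a union bound, some $\xi$ satisfies $|\langle\xi,x_l-x\rangle|\ge|x_l-x|/2r$ for all $l$.

Put $L=\sum_l\bar\xi_l(a_l-x^{(l)})$, where the $x^{(l)}$ are the coordinates of $x$. Then $L^*L\preceq N_x$ and $LL^*=L^*L+I$. The span of the $e_{x_l}$ is invariant under $L$. In its Gram–Schmidt basis $b_1,\dots,b_r$, the restriction of $L$ is an upper triangular matrix $X$ with diagonal entries $\langle\xi,x_l-x\rangle$. We have
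$$\|X^*b_i\|^2\le\|L^*b_i\|^2=\|Xb_i\|^2+1.$$
Summing over $i\le p$ gives $\sum_{i\le p<i'}|X_{ii'}|^2\le p$. Summing over $p<r$ shows that the strictly upper part of $X$ has norm at most $r$. Therefore
$$\langle N_x\rangle_h^{1/2}\ge\|Xh\|\ge\left(\min_l|x_l-x|/2r-r\right)\|h\|.\qquad∎$$

For $0<\delta\le1/2$, call $(h,x)$ a *$\delta$-witness* for $g$ if $h$ is a finite vector with
$$\|h\|\le1,\qquad|\langle h,g\rangle|\ge\delta^{10},\qquad\langle(5/4)^{N_x}\rangle_h\le\delta^{-80}.$$

**Theorem 7.** *Let $f$ be a unit combination of $e_{x_1},\dots,e_{x_k}$. Suppose $\|g\|\le1$ and $|\langle f,g\rangle|\ge\varepsilon_0>0$, and put $\delta=\varepsilon_0/2k$. Then $g$ has a $\delta$-witness $(h,x)$ with $h$ in the span of the vectors $e_{(x_i+x_{i'})/2}$. The point $x$ lies within $\delta^{-53}$ of one of these midpoints.*

**Proof.** Write $\varrho=\varrho_f$, and let
$$Y=\int_{\chi(u)\le\delta^{-20}}uu^*\,d\mu_f(u).$$
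By (3), $0\preceq Y\preceq I$, and the excluded set has mass at most $\delta^{20}$.

We first show that $Y$ covers all significant directions of $\varrho$. For a unit vector $v$, the vector $b=(v^*\otimes I)Uf$ has $k$ terms, and $\|b\|^2=\langle\varrho\rangle_v$. By (2) and Lemma 1(b),
$$\langle Y\rangle_v+\delta^{20}\ge\int|\langle v,u\rangle|^4d\mu_f(u)=\langle\Pi\rangle_{b\otimes b}=\operatorname{tr}\varrho_b^2\ge\langle\varrho\rangle_v^2/k.$$
Let $\tau\ge\delta^9$, so that $k\delta^{20}\le\tau^2$. Since $y\le(y^2+\tau^2)/2\tau$ for real $y$,
$$\varrho\preceq\frac k{2\tau}Y+\tau I\preceq\frac1{\delta\tau}Y+\tau I.$$
Equivalently,
$$Y\succeq\delta\tau(\varrho-\tau I).\tag{4}$$

Next, take a singular value decomposition $Uf=\sum_{j\le k}\sigma_j\,p_j\otimes q_j$, and put $c_j=|\langle p_j\otimes q_j,Ug\rangle|$. Then $\sum c_j^2\le1$, so
$$\varepsilon_0^2\le\Big(\sum\sigma_jc_j\Big)^2\le k\sum\sigma_j^2c_j^2\le k\Big(\sum\sigma_j^4c_j^2\Big)^{1/2}.$$
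Hence $\langle\varrho\otimes\varrho\rangle_{Ug}\ge\varepsilon_0^4/k^2\ge16\delta^4$.

Apply (4) to the first factor with $\tau=\delta^4$. This gives $\langle Y\otimes\varrho\rangle_{Ug}\ge15\delta^9$. Apply it to the second factor with $\tau=\delta^9$. This gives $\langle Y\otimes Y\rangle_{Ug}\ge\delta^{19}$. Consequently, there are unit vectors $u,v$ in the span of the $e_{x_i/\sqrt2}$ such that
$$\chi(u),\chi(v)\le\delta^{-20},\qquad|\langle u\otimes v,Ug\rangle|\ge\delta^{10}.$$

Set $h=U^*(u\otimes v)$ and $x^\pm=(m(u)\pm m(v))/\sqrt2$, and take $x=x^+$. The vector $h$ lies in the stated span. In the sum and difference coordinates of $\mathbb C^{2n}$, we have $U^*=I\otimes e_0^*$, and $(5/4)^{N_{m(u)}}\otimes(5/4)^{N_{m(v)}}$ becomes
$$(5/4)^{N_{x^+}}\otimes(5/4)^{N_{x^-}}\succeq(5/4)^{N_x}\otimes e_0e_0^*.$$
Lemma 5 now gives $\langle(5/4)^{N_x}\rangle_h\le\chi(u)^2\chi(v)^2\le\delta^{-80}$.

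Finally, $\|h\|\ge\delta^{10}$ and $\langle N_x\rangle_h\le4\delta^{-80}$. Lemma 6, with $r\le k^2\le\delta^{-2}/4$, gives the bound on the distance. ∎

## 6 Pruning the model

The first algorithm looks for the center of a witness.

**Algorithm 1: Sampling a center.** Input: a finite vector $g\ne0$.

1. Draw $\zeta\in\mathbb C^n$ with density proportional to $\|g_\zeta\|^4$.
2. Output $y=\sqrt2\,m(g_\zeta/\|g_\zeta\|)$.

Around this center only logarithmically many degrees matter. The second algorithm uses this to find a single complex center.

**Algorithm 2: Sampling one term.** Input: a finite vector $g\ne0$ and $0<\delta\le1/2$.

1. Get $y$ from Algorithm 1. Draw $j$ uniformly from $\{0,\dots,D\}$, where $D=\lceil C_1\log(1/\delta)\rceil$.
2. Put $G=Q_jW_y^*g$. If $j=0$ or $G=0$, output $y$.
3. Diagonalize the partial trace of $GG^*$ over all but one of its $j$ factors. Draw $v_1,\dots,v_j$ independently from the orthonormal eigenbasis, with probabilities proportional to the eigenvalues.
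4. Draw $\omega_1,\dots,\omega_j$ independently and uniformly on the unit circle. Output $z=y+j^{-1/2}\sum_c\omega_cv_c$.

The third algorithm produces real centers that are useful at many bandwidths at once. Let $\eta(\delta):=\delta^{C_2\log(1/\delta)}$, and define
$$D'=\lceil\delta^{-C_3}\rceil,\qquad q=\frac{\delta^{24}}{4(D'+1)},\qquad k'=k^2(D'+1),$$
$$\delta'=\frac q{4k'},\qquad\eta'=\frac{q\,\eta(\delta')}{16}.$$
The universal constants $C_1,C_2,C_3$ are fixed in Section 7. Note that $\delta'\ge\delta^C$ and $\eta'\ge\delta^{C\log(1/\delta)}$ when $\delta\le1/2k$. The *residual* of a draw $(\gamma,\alpha)$ is $g=\alpha-P_Z\alpha$, viewed in $\mathcal F$.

**Algorithm 3: Adding centers.** Input: a finite set $Z$, $k$ and $\delta$. If a step receives a zero vector or operator, return $Z$.

1. Draw one pair, with bandwidth $\gamma_0$. Run Algorithm 1 on its residual, and put $u=\gamma_0\operatorname{Re}y$.
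2. Draw $d$ uniformly from $\{0,\dots,D'\}$. For any pair, define $g^{(d)}=\mathbb 1[\gamma\ge\gamma_0]\,Q_dW_{u/\gamma}^*\,g$.
3. Let $\hat\Sigma$ be the average of $g^{(d)}g^{(d)*}$ over $\lceil\eta'^{-4}\rceil$ new pairs. Draw $b$ from an orthonormal eigenbasis of $\hat\Sigma$, with probabilities proportional to the eigenvalues.
4. Use Lemma 12(a) to get a finite vector $b'$ with $\|b'\|\le1$ and $\|b-b'\|\le\eta'$. Run Algorithm 2 on $(b',\delta')$. Put $\hat z=z/|z|$, or any unit vector if $z=0$.
5. Put $v_j=(\operatorname{Re}\hat z+j\operatorname{Im}\hat z)/(d+1)$ and $r=\gamma_0\eta'e^{-4d^2}$. Output $Z'=Z\cup\{u+lrv_j:0\le j,l\le d\}$.

## 7 Theoretical guarantees

### 7.1 Finding one term

**Lemma 8.** *Let $g$ be a finite vector with $\|g\|\le1$, and let $(h,x)$ be a $\delta$-witness for it. With probability at least $\delta^C$, the output of Algorithm 1 satisfies $|y-x|^2\le C\log(1/\delta)$.*

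**Proof.** We may normalize $g$. The Cauchy–Schwarz inequality gives $\langle(4/5)^{N_x}\rangle_g\ge\delta^{100}$. Since $(4/5)^7<1/4$, Jensen's inequality gives $\langle4^{-N_x}\rangle_g\ge\delta^{700}$.

Put $x'=x/\sqrt2$, $X=2^{-N_{x'}}\otimes2^{-N_{x'}}$ and $g'=2^{-N_x/2}g$. The operators $X$ and $\Pi$ commute and lie between $0$ and $I$. By (2),
$$
\begin{aligned}
\int\langle2^{-N_{x'}}\rangle_u^2\,d\mu_g(u)
&\ge\langle X\Pi_A\otimes X\Pi_B\rangle_{Ug\otimes Ug}\\
&=\operatorname{tr}\varrho_{g'}^2&&\text{(Lemma 1(a), (b))}\\
&\ge\langle\varrho_{g'}\rangle_{e_{x'}}^2\\
&=\langle4^{-N_x}\rangle_g^2&&\text{(Lemma 1(a), }s=0,\ t=1).
\end{aligned}
$$
The last expression is at least $\lambda:=\delta^{1400}$. So the set where $\langle2^{-N_{x'}}\rangle_u\ge\lambda/2$ has mass at least $\lambda/2$. By (3), the set where $\chi>4/\lambda$ has mass at most $\lambda/4$.

The algorithm draws $u$ from the normalization of $\mu_g$. With probability at least $\lambda/4$, it lands in the first set and outside the second. Lemmas 1(f) and 5 then give
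$$(5/4)^{|x'-m(u)|^2}\le\langle(5/4)^{N_{x'}}\rangle_u\le8/\lambda^2.\qquad∎$$

**Theorem 9.** *Let $g$ be a finite vector with $\|g\|\le1$. Suppose $|\langle f,g\rangle|\ge\varepsilon_0$ for some unit $k$-term vector $f$, and put $\delta=\varepsilon_0/2k$. Then the output of Algorithm 2 satisfies $\mathbb E|\langle e_z,g\rangle|^2\ge\eta(\delta)$.*

**Proof.** Take the witness $(h,x)$ of Theorem 7, and condition on the event of Lemma 8. By Lemma 1(e), $\langle(9/8)^{N_y}\rangle_h\le\delta^{-C}$. For $C_1$ large enough, the part of $W_y^*h$ of degree above $D$ has norm at most $\delta^{10}/2$. So for some $j\le D$, the tensor $F=Q_jW_y^*h$ satisfies
$$|\langle F,G\rangle|\ge s:=\frac{\delta^{10}}{2(D+1)}.$$
Condition on drawing this $j$. If $j=0$, then $|\langle e_y,g\rangle|\ge s$. Suppose now that $j\ge1$.

Let $P$ project onto the eigenvectors in step 3 whose eigenvalue is at least $\tau=(s/2jk)^2$. Write $P_c$ for $P$ acting on factor $c$. Then
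$$G-P^{\otimes j}G=\sum_{c=1}^jP_1\cdots P_{c-1}(I-P_c)G.$$
View each tensor as a matrix whose rows are indexed by factor $c$. The matrix $(I-P_c)G$ has operator norm at most $\sqrt\tau$. The matrix $P_1\cdots P_{c-1}F$ has rank at most $k^2$ and Frobenius norm at most one, hence nuclear norm at most $k$. Their inner product is at most $k\sqrt\tau=s/2j$ in modulus.

It follows that $\|P^{\otimes j}G\|\ge s/2$. Each retained eigenvector is drawn with probability at least $\tau$, so
$$\mathbb E|\langle v_1\otimes\dots\otimes v_j,G\rangle|^2\ge\tau^js^2/4.$$

Let $\xi=z-y$, so that $|\xi|^2\le j$. Averaging over the phases gives
$$\mathbb E_\omega\big[\overline{\omega_1\cdots\omega_j}\,\mathrm{Exp}(\xi)\big]=(j!/j^j)^{1/2}\,\mathrm{Sym}(v_1\otimes\dots\otimes v_j).$$
Since $j!/j^j\ge e^{-j}$ and $\|\mathrm{Exp}(\xi)\|\le e^{j/2}$,
$$\mathbb E_\omega|\langle e_z,g\rangle|\ge e^{-j}|\langle v_1\otimes\dots\otimes v_j,G\rangle|.$$
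Removing the conditioning, we obtain in both cases
$$\mathbb E|\langle e_z,g\rangle|^2\ge\frac{\delta^C}{D+1}\,e^{-2D}\Big(\frac s{2Dk}\Big)^{2D}\frac{s^2}4.$$
This is at least $\eta(\delta)$ for $C_2$ large enough. ∎

### 7.2 Progress at all bandwidths

Fix $0<\varepsilon_0\le1$ and $\delta=\varepsilon_0/2k$. Call $Z$ *unfinished* if its residuals satisfy $\mathbb E\|P_{Z^*}g\|^2\ge2\varepsilon_0^2$ for some $Z^*$ with $|Z^*|\le k$.

**Lemma 10.** *If $Z$ is unfinished, then Algorithm 3 decreases $\mathrm{err}^2$ by at least $\Delta:=\delta^{C\log(1/\delta)}$ in expectation.*

**Proof.** *Locating a center.* Let $\mathcal C$ be the set of midpoints $(w+w')/2$ with $w,w'\in Z^*$, so that $|\mathcal C|\le k^2$. For $c\in\mathcal C$, let $\mathcal E_c$ be the event that the residual has a $\delta$-witness $(h,x)$ with
$$h\in\mathrm{span}\{e_{c'/\gamma}:c'\in\mathcal C\},\qquad|x-c/\gamma|\le\delta^{-53}.$$
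We have $\|P_{Z^*}g\|\ge\varepsilon_0$ with probability at least $\varepsilon_0^2$. By Theorem 7, some $\mathcal E_c$ has probability at least $\varepsilon_0^2/k^2=4\delta^2$.

Let $\bar\gamma$ be a median of $\gamma$ given $\mathcal E_c$. The events $\mathcal E^-=\mathcal E_c\cap\{\gamma\le\bar\gamma\}$ and $\mathcal E^+=\mathcal E_c\cap\{\gamma\ge\bar\gamma\}$ each have probability at least $\delta^2$. With probability at least $\delta^C$, the pair in step 1 lies in $\mathcal E^-$ and the event of Lemma 8 occurs. Since $c$ is real, we then have
$$\gamma_0\le\bar\gamma,\qquad|u-c|\le\bar\gamma\,\delta^{-C}.$$
Condition on such an outcome.

*Removing the bandwidth.* For every pair in $\mathcal E^+$, its witness satisfies $|x-u/\gamma|\le\delta^{-C}$. By the triangle inequality,
$$\langle N_{u/\gamma}\rangle_h^{1/2}\le\langle N_x\rangle_h^{1/2}+|x-u/\gamma|\le\delta^{-C}.$$
For $C_3$ large enough, Markov's inequality shows that the part of $W_{u/\gamma}^*h$ of degree above $D'$ has norm at most $\delta^{10}/2$. Its part of degree $d$ lies in
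$$L_d:=\mathrm{span}\{(c'-u)^{\otimes d}:c'\in\mathcal C\}.$$
This space has dimension at most $k^2$ and does not depend on $\gamma$. Let $P_{L_d}$ be the projection onto it. On $\mathcal E^+$, the Cauchy–Schwarz inequality gives
$$\sum_{d\le D'}\|P_{L_d}g^{(d)}\|^2\ge\delta^{20}/4.$$
Take expectations and expand in orthonormal bases of the $L_d$. We find $d\le D'$ and a unit vector $F\in L_d$ such that $\Sigma:=\mathbb E\,g^{(d)}g^{(d)*}$ satisfies
$$\langle\Sigma\rangle_F\ge\frac{\delta^{22}}{4k^2(D'+1)}\ge4q.$$
Condition on drawing this $d$.

*Finding a direction.* The mean squared Hilbert–Schmidt error of $\hat\Sigma$ is at most $\eta'^4$. So $\|\hat\Sigma-\Sigma\|\le2\eta'^2$ with probability at least $3/4$, and then $\langle\hat\Sigma\rangle_F\ge3q$. Condition on this event.

In the spectral expansion of $\langle\hat\Sigma\rangle_F$, the eigenvalues below $q$ contribute at most $q$. The eigenvectors with $|\langle b,F\rangle|^2<q$ also contribute at most $q$. Hence some eigenvector $b$ has eigenvalue at least $q$ and $|\langle b,F\rangle|^2\ge q$. It is drawn with probability at least $q$, and we condition on drawing it.

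By Lemma 12(a), $F$ is a limit of $k'$-term vectors. So some unit $k'$-term vector has inner product at least $q/2$ with $b'$ in modulus. By Theorem 9, $|\langle e_z,b'\rangle|\ge\eta(\delta')/2$ with probability at least $\eta(\delta')/2$.

The vector $Q_de_z$ is a multiple of $\hat z^{\otimes d}$ of norm at most one. On the last event we therefore have $|\langle\hat z^{\otimes d},b\rangle|\ge\eta(\delta')/4$, and
$$\langle\Sigma\rangle_{\hat z^{\otimes d}}\ge q\,\eta(\delta')^2/16-2\eta'^2\ge4\eta'^2.\tag{5}$$

*Returning to real centers.* For every $\gamma\ge\gamma_0$, Lemma 12(b) puts $W_{u/\gamma}\hat z^{\otimes d}$ within $\eta'$ of $\mathrm{span}\{e_{w/\gamma}:w\in Z'\}$. Thus every pair satisfies
$$|\langle\hat z^{\otimes d},g^{(d)}\rangle|\le\|P_{Z'}g\|+\eta'.$$
By (5) and Minkowski's inequality,
$$\mathrm{err}(Z)^2-\mathrm{err}(Z')^2=\mathbb E\|P_{Z'}g\|^2\ge\eta'^2.$$
The events used have joint probability at least $\delta^{C\log(1/\delta)}$. On all other outcomes the error does not increase. ∎

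### 7.3 Proof of Theorem 3

Take $\varepsilon_0=\varepsilon^2/2$ and $J=\lceil10/\Delta\rceil$. Start from $Z_0=\emptyset$, and obtain $Z_{i+1}$ from $Z_i$ by Algorithm 3. Output $Z=Z_i$ for a uniformly random $i\in\{0,\dots,J-1\}$. Then $|Z|\le J(D'+1)^2\le N$.

**Error.** Since $\mathrm{err}(Z_0)\le1$, Lemma 10 gives
$$\Delta\sum_{i<J}\Pr(Z_i\text{ is unfinished})\le1.$$
So with probability at least $9/10$, we have $\mathbb E\|P_{Z^*}g\|^2\le\varepsilon^4$ for every $Z^*$ with $|Z^*|\le k$. Taking $Z^*=\{w\}$ gives the pointwise bound. Moreover, $g\perp P_Z\alpha$, so
$$\mathrm{err}(Z)^2=\mathbb E\langle g,\alpha-P_{Z^*}\alpha\rangle+\mathbb E\langle P_{Z^*}g,\alpha\rangle\le\mathrm{err}(Z)\,\mathrm{err}(Z^*)+\varepsilon^2.$$
This implies $\mathrm{err}(Z)\le\mathrm{err}(Z^*)+\varepsilon$.

**Running time.** Residuals are computed from Gram matrices. If $g=\sum_{t\le T'}c_te_{x_t}$, then
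$$g_\zeta=\sum_tc_t\langle e_\zeta,e_{x_t/\sqrt2}\rangle\,e_{x_t/\sqrt2}.$$
Hence $\|g_\zeta\|^4$ is a sum of $T'^4$ terms, each a product of Gaussian functions of the $2n$ real coordinates of $\zeta$. Its marginals are explicit, so under A1 the coordinates can be drawn one after another. The mean in Algorithm 1 is a ratio of sums of $T'^2$ terms.

Every tensor in Algorithms 2 and 3 is stored as a combination of $\mathrm{poly}(T,N)$ tensor powers. Inner products and partial traces follow from $\langle v^{\otimes d},w^{\otimes d}\rangle=\langle v,w\rangle^d$. The operator $\hat\Sigma$ is diagonalized through the Gram matrix of its samples, and Lemma 12(a) multiplies the number of terms by $d+1$. Each round thus takes $\mathrm{poly}(n,T,N)$ steps. ∎

### 7.4 Comparison with the Lasso

For a $\rho$-Lipschitz loss, Lemma 7 of Dubé and Marchand (2023) bounds the difference between the risks of $\Lambda\alpha$ and $\Lambda\beta$ by $\rho\theta\|\alpha-\beta\|$. Here $\theta$ bounds the norm of $\Lambda:H\to L^\infty$. With a Gaussian kernel, Theorem 2 therefore changes the risk by at most
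$$\rho\theta\big(\mathrm{OPT}_k(\alpha)+\varepsilon\|\alpha\|\big),$$
for all data distributions simultaneously. The new centers are real, so their closed-form prediction formula still applies.

No such guarantee in the RKHS norm is possible if the centers are kept fixed.

**Lemma 11.** *For all $n\ge1$ and $\varepsilon>0$, there is $\alpha\in H_1$ with $T=2n$ terms and $\mathrm{OPT}_2(\alpha)\le\varepsilon\|\alpha\|$, such that every $\beta$ supported on the centers of $\alpha$ with $\|\alpha-\beta\|\le\|\alpha\|/2$ has at least $3T/8$ terms.*

**Proof.** Let $b_1,\dots,b_n$ be the standard basis, $f_t=(e_{rb_t}-e_{-rb_t})/2r$ and $\alpha=\sum_tf_t$. As $r\to0$, $\alpha$ tends to $\sum_tb_t\in\mathrm{Sym}^1(\mathbb C^n)$. By Lemma 12(a), this is a limit of two-term sums with real centers. This proves the first claim for small $r$.

The $f_t$ are orthogonal and have equal norms. Each $f_t$ is also orthogonal to $e_{\pm rb_{t'}}$ for $t'\ne t$. A sum $\beta$ using $s$ of the original centers is therefore orthogonal to at least $n-s$ of the $f_t$. Hence $\|\alpha-\beta\|^2\ge(1-s/n)\|\alpha\|^2$. ∎

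## 8 Future and limitations

**Size of the output.** The bound is quasi-polynomial and its constants are large, so the algorithm is not practical as stated. We do not know whether $\mathrm{poly}(k/\varepsilon)$ terms can be found in polynomial time.

**Additive error.** The excess error is $\varepsilon\|\alpha\|$. We have not proved a bound proportional to $\mathrm{OPT}_k(\alpha)$.

**Finite precision.** Algorithm 3 places centers very close together. We have not analyzed its bit complexity or numerical stability.

**Other kernels.** Corollary 4 bounds the number of centers. Its profiles need not be multiples of the kernel, and we do not bound the cost of tabulating them.

## 9 Conclusion

Under exact arithmetic and sampling, a Gaussian kernel expansion can be pruned to within an additive error of its best $k$-term approximation, with quasi-polynomially many terms and no exponential dependence on the dimension. No separation of the centers or bound on the coefficients is needed, and one set of centers can serve many bandwidths on average. The centers must be allowed to move, since no choice among the original ones can give such a guarantee.

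## Appendix A. Calculus

**Proof of Lemma 1.** (a) Since $UW_x=(W_{x'}\otimes W_{x'})U$, we may take $x=0$. With $Vz=(z,z)/\sqrt2$, apply $\Gamma$ to $V^*(sI\oplus tI)V=\frac{s+t}2I$ and to $(sI\oplus sI)V=sV$.

(b) In the same way, the compression of $(P_++sP_-)\oplus(P_++tP_-)$ is $P_++\frac{s+t}2P_-$. For $(s,t)=(-1,1)$, the left side of (b) is the expectation of the swap of the $A$ factors, which is $\operatorname{tr}\varrho_g^2$.

(c) In sum and difference coordinates, $e_\zeta\otimes e_\zeta=e_{\sqrt2\zeta}\otimes e_0$ and $\Pi=I\otimes e_0e_0^*$. Integrate over $\zeta$.

(d) The operator $M$ commutes with $W_x\otimes W_x$, so we may take $x=0$. Apply $\Gamma$ to
$$\begin{pmatrix}1/2&0\\0&5/4\end{pmatrix}\otimes I\preceq\begin{pmatrix}3/2&-1/2\\-1/2&3/2\end{pmatrix}\otimes I=P_++2P_-.$$

(e) After a translation and a unitary change of coordinates, $x$ and $y$ differ in one coordinate only. In one dimension, for $0<s<1$,
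$$s^{N_x}=\frac1{\pi s}\int e^{-(1/s-1)|z-x|^2}e_ze_z^*\,dz,$$
as one checks in polar coordinates at $x=0$. Since $|z-y|^2\le2|z-x|^2+2|x-y|^2$, comparing the integrands gives
$$(4/5)^{N_x}\preceq\tfrac{10}9e^{|x-y|^2/4}(8/9)^{N_y}.$$
In the other coordinates the same inequality holds with factor one. Take the tensor product, and use that inversion reverses the order of positive operators.

(f) The vector $g_l=(a_l-m(g)_l)g$ is orthogonal to $g$. Hence $\|(a_l-x_l)g\|^2=\|g_l\|^2+|x_l-m(g)_l|^2$ and $\frac12\|g_l\otimes g-g\otimes g_l\|^2=\|g_l\|^2$. Sum over $l$. ∎

**Lemma 12.** *Let $d\ge0$ and $0<r\le1$.*

*(a) If $v\in\mathbb C^n$ and $|v|\le1$, then $v^{\otimes d}$ is within $re^{d^2/2}$ of an explicit combination of the vectors $e_{lrv}$, $0\le l\le d$.*

*(b) If $|z|=1$ and $v_j=(\operatorname{Re}z+j\operatorname{Im}z)/(d+1)$, then $z^{\otimes d}$ is within $re^{4d^2}$ of the span of the vectors $e_{lrv_j}$, $0\le j,l\le d$.*

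**Proof.** (a) Consider
$$\frac1{r^d\sqrt{d!}}\sum_{l=0}^d(-1)^{d-l}\binom dl\mathrm{Exp}(lrv).$$
Its part of degree $p$ is $r^{p-d}s_{p,d}\,v^{\otimes p}/\sqrt{d!\,p!}$, where $s_{p,d}$ counts the surjections from $p$ points onto $d$ points. This number is $0$ for $p<d$, equals $d!$ for $p=d$, and is at most $d^p$. The squared error is therefore at most $r^2\sum_pd^{2p}/p!=r^2e^{d^2}$.

(b) Interpolate the polynomial $t\mapsto(\operatorname{Re}z+t\operatorname{Im}z)^{\otimes d}$ at $0,\dots,d$, and evaluate it at $t=\mathrm i$. Each Lagrange coefficient has modulus at most $(d+1)^d$. Thus $z^{\otimes d}=\sum_jc_jv_j^{\otimes d}$ with
$$\sum_j|c_j|\le(d+1)^{2d+1}\le e^{3d^2}.$$
Since $|v_j|\le1$, part (a) applies to each term. ∎
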